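# The smallest type II error against supercritical Gaussian spikes: linear spectral statistics attain it to second order for two spikes but not for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a real Gaussian covariance matrix is the identity, against a fixed number $M$ of spikes in unknown directions, when $p/n\to c\in(0,1)$. The spikes have limits strictly above $1+\sqrt c$ and may diverge at any rate. We determine the logarithm of the smallest worst-case type II error at a fixed level, up to $o(n^{1/3})$. A weighted sum of the $M$ largest sample eigenvalues attains this bound, and Roy's largest root attains it only when $M=1$. A test based on a fixed number of linear spectral statistics, with arbitrary $n$-dependent test functions, can attain it if and only if $M\le2$. The Wilks, Lawley–Hotelling and Bartlett–Nanda–Pillai tests miss exponentially more often than Roy's test. For large spikes, this reverses a ranking that Liu, Hu, Bai and Lv obtained from normal approximations.

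## 1. Introduction

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of a sample covariance matrix formed from $n$ observations. Four classical criteria can be used to decide whether the population covariance matrix is the identity or has a few spikes $\alpha_1\ge\dots\ge\alpha_M$:

- Wilks' statistic $U=\sum_j\log(1+\lambda_j)$;
- the Lawley–Hotelling trace $W=\sum_j\lambda_j$;
- the Bartlett–Nanda–Pillai trace $V=\sum_j\lambda_j/(1+\lambda_j)$;
- Roy's largest root $R=\lambda_1$.

The first three have the form $\sum_jf(\lambda_j)$ and are called linear spectral statistics (LSSs).

Building on [10], Liu, Hu, Bai and Lv [9] gave normal approximations to the four power functions under diverging spikes, and ranked the tests by the arguments of the normal distribution function. Their Theorem 3.4 puts $R$ first when $\alpha_1=o(\sqrt n)$ and $W$ first when $\alpha_1=\Omega(\sqrt n)$. These approximations carry an additive error $o(1)$, so they do not determine the miss probability of a test whose power tends to one. We ask how small that probability can be, and whether a better choice of $f$ can reach the minimum.

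For spikes below the threshold $1+\sqrt c$ of [1], the answer is known. Onatski, Moreira and Hallin [12, 13] showed that the Gaussian log-likelihood ratio of the eigenvalues is asymptotically an LSS, for any fixed $M$. An LSS test is therefore optimal there, while tests based on finitely many top eigenvalues have trivial power. See [5, 8] for extensions.

Above the threshold, Bianchi, Debbah, Maïda and Najim [4] found the error exponent, of order $n$, of a largest-root test for one fixed spike. Guionnet and Husson [6], extending [7], found the order $n$ asymptotics of finite-rank spherical integrals and the large deviations of multi-spiked Wishart matrices. For fixed spikes, the leading term of our bound can be read from their work. Baik and Lee [2] proved that a rank-one spherical integral has Tracy–Widom fluctuations at low temperature, which is the limit law in our Theorem 3.1 for one fixed spike. To our knowledge, the second-order term for $M\ge2$ has not been found before. It is this term that separates the tests.

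Our contributions are as follows. All concern real Gaussian data, $c\in(0,1)$, fixed $M$, and spikes whose limits exceed $1+\sqrt c$.

- We prove a lower bound on the worst-case type II error of every test, sharp up to a factor $\exp\{o(n^{1/3})\}$. A weighted sum of $\lambda_1,\dots,\lambda_M$ attains it. When $\alpha_M/n^{1/3}\to\infty$, so does the truncated trace $\lambda_1+\dots+\lambda_M$.
- For $M\ge2$, Roy's test exceeds the bound by a factor $\exp\{\Theta(n^{1/3})\}$, and we identify the constant.
- For $M=2$ we construct an LSS test that attains the bound. For $M\ge3$ we prove that no LSS test does, whatever its test function, even if a fixed number of LSS tests are combined.
- The tests based on $U$, $W$ and $V$ all miss exponentially more often than Roy's test. When $\alpha_1=\Omega(\sqrt n)$, the factor is at least $n^{n/4}e^{-Cn}$.

Section 2 describes the model, and Section 3 states the results. Section 4 proves them from three lemmas. The calculations behind the lemmas are postponed to Section 5.

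## 2. Model

Bold letters denote matrices and vectors, and inequalities between symmetric matrices refer to the positive semidefinite order. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. All estimates are for sufficiently large $n$.

We observe $\mathbf Y=\boldsymbol\Sigma^{1/2}\mathbf X$, where $\mathbf X$ is $p\times n$, and $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\mathbf B=\mathbf Y\mathbf Y^\top/n$. We test
$$
H_0:\boldsymbol\Sigma=\mathbf I_p\qquad\text{vs.}\qquad H_1:\boldsymbol\Sigma=\mathbf V\,\mathrm{diag}(\alpha_1,\dots,\alpha_M,1,\dots,1)\,\mathbf V^\top,
$$
where $\mathbf V$ is an unknown orthogonal matrix. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $H_0$.

**Assumption 1.** The entries of $\mathbf X$ are independent $N(0,1)$ variables, and $c_n=p/n\to c\in(0,1)$.

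**Assumption 2.** $M$ is fixed. The spikes $\alpha_1\ge\dots\ge\alpha_M$ may depend on $n$, and each converges to a limit in $(1+\sqrt c,\infty]$.

The main symbols are collected in Table 1.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\alpha_*=1+\sqrt{c_n}$, $\ b=\alpha_*^2$ | threshold and upper spectral edge |
| $\theta_k=1-1/\alpha_k$, $\ \theta_*=1-1/\alpha_*$ | natural parameters |
| $w_{nk}=\theta_k-\theta_*$, $\ w_k=\lim_n w_{nk}$ | weights, with $w_1\ge\dots\ge w_M>0$ |
| $\varsigma_n=n^{-2/3}\alpha_*(1+c_n^{-1/2})^{1/3}$, $\ \tau_n=n\varsigma_n/2$ | scales, with $\tau_n\asymp n^{1/3}$ |
| $a_j=(\lambda_j-b)/\varsigma_n$ | rescaled eigenvalues |
| $S_n=\sum_{k\le M}w_{nk}a_k$ | weighted truncated trace |

Define
$$
J_n(\alpha)=\frac12\Big\{\log\frac{\alpha}{\alpha_*}+c_n\log\frac{1-1/\alpha}{\theta_*}-b\Big(\frac1{\alpha_*}-\frac1\alpha\Big)\Big\}=\frac12\int_{\alpha_*}^{\alpha}\frac{(x-\alpha_*)^2}{x^2(x-1)}\,dx,
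$$
and put $\mathcal E_n=n\sum_{k\le M}J_n(\alpha_k)$. The two expressions for $J_n$ show that
$$
J_n(\alpha_k)=\tfrac12\log\alpha_k+O(1),\qquad J_n(\alpha_k)\ge\kappa. \tag{1}
$$

Let $\chi_1>\chi_2>\cdots$ be the points of the Airy$_1$ process, the limit of $a_1,a_2,\dots$ under $H_0$. Fix $\xi\in(0,1)$. Let $t_\xi$ and $q_\xi$ be the $1-\xi$ quantiles of $\chi_1$ and of $\sum_{k\le M}w_k\chi_k$. They are unique, as shown in Section 4.1.

A test $\psi$ is a sequence of measurable functions of $\mathbf Y$ with values in $[0,1]$, giving the probability of rejection. It may depend on $M$ and on the spikes. It has *level* $\xi$ if $\limsup\mathbb E_0\psi\le\xi$. Its type II error is
$$
\beta_n(\psi)=\sup_{\mathbf V}\mathbb E_{\boldsymbol\Sigma}(1-\psi).
$$
If $\psi$ depends only on the eigenvalues, the expectation does not depend on $\mathbf V$. Finally, $L_n$ denotes the likelihood ratio of $H_1$ to $H_0$, averaged over a Haar distributed $\mathbf V$.

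## 3. Main results

### 3.1. The lower bound and tests that attain it

**Theorem 3.1 (Likelihood ratio).** *Under Assumptions 1 and 2, we have under $H_0$*
$$
\log L_n=-\mathcal E_n+\tau_nS_n+O_p(n^{1/5}).
$$
*In particular, $(\log L_n+\mathcal E_n)/\tau_n\xrightarrow{d}\sum_{k\le M}w_k\chi_k$.*

We define the *excess* $D_n(\psi)$ of a test by
$$
\log\beta_n(\psi)=-\mathcal E_n+\tau_n\{q_\xi+D_n(\psi)\}.
$$

**Theorem 3.2 (Lower bound).** *Under Assumptions 1 and 2, the following hold.*

*(a) Every test of level $\xi$ satisfies $\liminf D_n(\psi)\ge0$.*

*(b) The test $\psi^*=\mathbf 1\{S_n>q_\xi\}$ satisfies $\mathbb E_0\psi^*\to\xi$ and $D_n(\psi^*)\to0$.*

*(c) For each $\rho>0$ there is $\delta>0$ such that every test of level $\xi$ with $\liminf\mathbb E_0|\psi-\psi^*|\ge\rho$ satisfies $\liminf D_n(\psi)\ge\delta$.*

We call a test *efficient* if it has level $\xi$ and $D_n(\psi)\to0$. The weights in $\psi^*$ involve the spikes. For large spikes it is enough to know $M$.

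**Corollary 3.1 (Truncated trace).** *Under Assumptions 1 and 2, suppose that $\alpha_M/n^{1/3}\to\infty$. Then the test that rejects when $a_1+\dots+a_M$ exceeds the $1-\xi$ quantile of $\chi_1+\dots+\chi_M$ is efficient.*

### 3.2. Power analysis

**Theorem 3.3 (Roy's test).** *Under Assumptions 1 and 2, the test $\psi_R=\mathbf 1\{a_1>t_\xi\}$ satisfies*
$$
D_n(\psi_R)\to t_\xi\sum_{k\le M}w_k-q_\xi .
$$
*The limit is zero if $M=1$ and strictly positive if $M\ge2$.*

An *$m$-fold LSS test* is a test that accepts $H_0$ exactly when
$$
\sum_{j=1}^pf_l(\lambda_j)\le t_l\qquad\text{for all }l=1,\dots,m.
$$
The real Borel functions $f_l$ and the numbers $t_l$ may depend arbitrarily on $n$ and on the spikes. This class contains the tests based on $U$, $W$ and $V$, and also Roy's test, for which $f_1$ is an indicator. It contains their two-sided versions and Bonferroni combinations as well.

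**Theorem 3.4 (LSS tests).** *Under Assumptions 1 and 2, the following hold.*

*(a) If $M\le2$, there is an efficient $1$-fold LSS test with a bounded nondecreasing test function.*

*(b) If $M\ge3$, then for each fixed $m$ there is $\delta>0$, depending only on $m$, $\xi$ and $w_1,\dots,w_M$, such that every $m$-fold LSS test of level $\xi$ satisfies $\liminf D_n(\psi)\ge\delta$.*

The classical test functions $f_U(x)=\log(1+x)$, $f_W(x)=x$ and $f_V(x)=x/(1+x)$ lose much more.

**Theorem 3.5 (The statistics $U,W,V$).** *Under Assumptions 1 and 2, let $T\in\{U,W,V\}$ and $\psi_T=\mathbf 1\{T>t_n\}$, where $\limsup\mathbb E_0\psi_T<1$. For every sequence $A=A_n\ge1$ with $f_T(A)\le\sqrt n$,*
$$
-\log\beta_n(\psi_T)\le Cf_T(A)^2+\frac n2\sum_{k\le M}\max\Big\{\log\frac{\alpha_k}{A},0\Big\}. \tag{2}
$$
*Consequently,*
$$
\log\frac{\beta_n(\psi_T)}{\beta_n(\psi_R)}\ge\max\Big\{\kappa n,\ \frac n2\sum_{k\le M}\log\min(\alpha_k,\sqrt n)-Cn\Big\}. \tag{3}
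$$

**Remark 3.1.** By (3), the exact power of $R$ eventually exceeds that of $W$ for Gaussian data, including in the range $\alpha_1=\Omega(\sqrt n)$ where [9] ranks $W$ first. The idea behind that ranking, that a sum of eigenvalues should beat $\lambda_1$ when there are several large spikes, is correct once the sum is truncated at $M$. This follows from Corollary 3.1 and Theorem 3.3.

**Remark 3.2.** Gaussian data satisfy the moment assumptions of [9], so our lower bounds limit what can be achieved over that class of distributions. Attainment is proved only for Gaussian data. We do not compute the constant $\delta$ in Theorem 3.4(b).

## 4. Technical proofs

### 4.1. Preliminary results

Let $F^{\mathbf B}$ be the empirical spectral distribution of $\mathbf B$, and let $F^{c_n}$ be the Marchenko–Pastur distribution with ratio $c_n$. Put $\mathcal W_r=\{\mathbf x\in\mathbb R^r:x_1>\dots>x_r\}$.

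**Lemma 4.1 ([15, Theorem 1 and Remark 6]; [14, Theorem 3.3]).** *Under Assumption 1 and $H_0$, the following hold.*

*(a) For fixed $r$, $(a_1,\dots,a_r)\xrightarrow{d}(\chi_1,\dots,\chi_r)$. The limiting process has correlation functions of all orders, so this vector has a density. The Tracy–Widom distribution function of $\chi_1$ is positive everywhere.*

*(b) For each $\varepsilon>0$, $\sup_x|F^{\mathbf B}(x)-F^{c_n}(x)|\le n^{-1+\varepsilon}$ with probability tending to one.*

The next two lemmas are proved in Section 5.

**Lemma 4.2.** *Under Assumptions 1 and 2, the following hold.*

*(a) There is $\varepsilon_0>0$ such that, whenever $\max_k|w_k'-w_{nk}|\le\varepsilon\le\varepsilon_0$,*
$$
\mathbb E_0\Big[L_n\exp\Big(-\tau_n\sum_{k\le M}w_k'a_k\Big)\Big]\le n^C\exp(-\mathcal E_n+Cn\varepsilon^2).
$$

*(b) With $\mathbb P_0$-probability tending to one, $\log L_n\ge-\mathcal E_n+\tau_nS_n-Cn^{1/5}$.*

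**Lemma 4.3.** *Under Assumption 1 and $H_0$, let $r\ge2$, let $\mathcal K\subset\mathcal W_r$ be compact, and let $\mathcal G_n=\sigma(a_j:j>r)$. There are $\kappa=\kappa(r,\mathcal K)>0$ and events $\mathcal A_n\in\mathcal G_n$ with $\mathbb P_0(\mathcal A_n)\ge\kappa$, on which the conditional density of $(a_1,\dots,a_r)$ given $\mathcal G_n$ is at least $\kappa$ throughout $\mathcal K$.*

Apply Lemma 4.3 to closed cubes with $r=M+1$, and pass to the limit. This shows that $(\chi_1,\dots,\chi_M)$ gives positive mass to every nonempty open subset of $\mathcal W_M$. The distribution function $F_w$ of $\sum_kw_k\chi_k$ is therefore strictly increasing, and it is continuous by Lemma 4.1(a). The same holds for $\chi_1$.

Averaging over $\mathbf V$ gives $\beta_n(\psi)\ge\mathbb E_0[(1-\psi)L_n]$, with equality for tests that depend only on the eigenvalues. Lemma 4.2(b) then gives, for every real $\delta$,
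$$
\liminf\mathbb E_0\big[(1-\psi)\mathbf 1\{S_n>q_\xi+\delta\}\big]>0\quad\Longrightarrow\quad\liminf D_n(\psi)\ge\delta. \tag{4}
$$
If an eigenvalue test accepts only when $\sum_kw_k'a_k\le x$, with $w'$ as in Lemma 4.2(a), then
$$
\log\beta_n(\psi)\le-\mathcal E_n+\tau_nx+Cn\varepsilon^2+C\log n. \tag{5}
$$

### 4.2. Proof of Theorem 3.1

The lower bound is Lemma 4.2(b). The upper bound follows from Markov's inequality and Lemma 4.2(a) with $\varepsilon=0$. The limit law follows from Lemma 4.1(a). ∎

### 4.3. Proof of Theorem 3.2 and Corollary 3.1

Let $\psi$ have level $\xi$ and let $\delta<0$. Then
$$
\liminf\mathbb E_0\big[(1-\psi)\mathbf 1\{S_n>q_\xi+\delta\}\big]\ge1-\xi-F_w(q_\xi+\delta)>0 .
$$
Thus (4) proves (a).

Lemma 4.1(a) gives $\mathbb E_0\psi^*\to\xi$, and (5) with $\varepsilon=0$ gives $\limsup D_n(\psi^*)\le0$. Together with (a), this proves (b).

For (c), we have
$$
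\mathbb E_0|\psi-\psi^*|=2\,\mathbb E_0[(1-\psi)\psi^*]+\mathbb E_0\psi-\mathbb E_0\psi^*.
$$
Hence $\liminf\mathbb E_0[(1-\psi)\psi^*]\ge\rho/2$. Choose $\delta>0$ with $F_w(q_\xi+\delta)-F_w(q_\xi)\le\rho/4$, and apply (4).

In Corollary 3.1 every $w_k$ equals $1/(1+\sqrt c)$, so the critical value is $(1+\sqrt c)q_\xi$. The size tends to $\xi$ by Lemma 4.1(a). Apply (5) with
$$
w_k'=1/\alpha_*,\qquad \varepsilon=1/\alpha_M,\qquad x=(1+\sqrt c)q_\xi/\alpha_*.
$$
Since $x\to q_\xi$ and $n\varepsilon^2=o(n^{1/3})$, the test is efficient. ∎

### 4.4. Proof of Theorem 3.3

If $a_1\le t_\xi$, then $S_n\le t_\xi\sum_kw_{nk}$. So (5) gives the required upper bound on $D_n(\psi_R)$.

For every $\delta>0$, the event $\{t_\xi-\delta<a_M,\ a_1<t_\xi\}$ has null probability bounded away from zero. On this event $\psi_R$ accepts and $S_n>(t_\xi-2\delta)\sum_kw_k$. Applying (4) and letting $\delta\downarrow0$ gives the matching lower bound.

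If $M=1$, then $q_\xi=w_1t_\xi$. If $M\ge2$, the open set
$$
\Big\{\mathbf x\in\mathcal W_M:\ x_1>t_\xi,\ \sum_kw_kx_k<t_\xi\sum_kw_k\Big\}
$$
is nonempty and so has positive mass. Therefore $F_w(t_\xi\sum_kw_k)>\mathbb P(\chi_1\le t_\xi)=1-\xi$, which means that $q_\xi<t_\xi\sum_kw_k$. ∎

### 4.5. Proof of Theorem 3.4(a)

For $M=1$, use Roy's test. For $M=2$, put $\omega=(\log n)^2$ and
$$
y=\frac{\lambda-b}{\varsigma_n}-\frac{q_\xi}{w_{n1}+w_{n2}},\qquad
f(\lambda)=\begin{cases}\exp(\omega w_{n2}y),&y\le0,\\ 2-\exp(-\omega w_{n1}y),&y>0.\end{cases}
$$
This function is continuous and increasing, with values in $(0,2)$. Reject when $\sum_jf(\lambda_j)>2$. If $y_j$ is the value of $y$ at $\lambda_j$, then $S_n-q_\xi=w_{n1}y_1+w_{n2}y_2$.

Suppose that $S_n>q_\xi$, so that $y_1>0$. If $y_2>0$, both $f(\lambda_1)$ and $f(\lambda_2)$ exceed one. If $y_2\le0$, then
$$
f(\lambda_2)=e^{\omega w_{n2}y_2}>e^{-\omega w_{n1}y_1}=2-f(\lambda_1).
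$$
In both cases the test rejects. Its type II error is therefore at most $\beta_n(\psi^*)$.

Now fix $\delta>0$ and suppose that $S_n\le q_\xi-\delta$. Then $y_2\le-\delta/(w_{n1}+w_{n2})$, and
$$
\sum_{j\ge2}f(\lambda_j)\le p\,e^{\omega w_{n2}y_2}.
$$
If $y_1>0$, the right side is at most $pe^{-\omega\delta}e^{-\omega w_{n1}y_1}\le2-f(\lambda_1)$. If $y_1\le0$, the right side and $f(\lambda_1)$ are both at most one. In both cases the test accepts.

Since $\delta$ is arbitrary, the size tends to $\xi$. Theorem 3.2 now shows that the test is efficient. ∎

### 4.6. Proof of Theorem 3.4(b)

By Theorem 3.2(c), it is enough to bound $\mathbb P_0(\psi\ne\psi^*)$ from below, uniformly over $m$-fold LSS tests. We use a trading argument of the kind that characterizes weighted voting rules [16]. We construct $m+1$ configurations that $\psi^*$ rejects, such that any two of them can exchange eigenvalues to form two configurations that $\psi^*$ accepts.

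*Step 1: the configurations.* For $\mathbf x\in\mathcal W_{M+1}$ put $S(\mathbf x)=\sum_{k\le M}w_kx_k$. Choose $x_1,\dots,x_M$ with $x_k-x_{k+1}=4$ and $\sum_kw_kx_k=q_\xi$. Let $\gamma=w_M/(4m)$. For $i=0,\dots,m$ define
$$
y_i=x_1-\frac{i\,w_M}{2m\,w_1},\qquad u_i=x_M-\frac im,\qquad v_i=u_i-2,
$$
$$
z_i=x_2+\frac{\gamma+w_1(x_1-y_i)+w_M(x_M-u_i)}{w_2}.
$$
Since the weights are nonincreasing, $y_i\ge x_1-\frac12$ and $x_2\le z_i\le x_2+2$.

Define the following vectors, the last two for $0\le i<j\le m$:
$$
\begin{aligned}
\mathbf b_i&=(y_i,\ z_i,\ x_3,\dots,x_{M-1},\ u_i,\ v_i),\\
\mathbf d_{ij}&=(y_j,\ z_i,\ x_3,\dots,x_{M-1},\ u_i,\ u_j),\\
\mathbf d_{ij}'&=(y_i,\ z_j,\ x_3,\dots,x_{M-1},\ v_i,\ v_j).
\end{aligned}
$$
The middle block is empty if $M=3$. The assumption $M\ge3$ ensures that positions $1$, $2$ and $M$ are distinct.

These $(m+1)^2$ vectors lie in $\mathcal W_{M+1}$. The coordinates of $\mathbf d_{ij}$ and $\mathbf d_{ij}'$ together are a rearrangement of those of $\mathbf b_i$ and $\mathbf b_j$. We have $S(\mathbf b_i)=q_\xi+\gamma$. Also $2\gamma\le w_1(y_i-y_j)\le w_M/2$ and $u_j-v_i\ge1$. Therefore
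$$
\begin{aligned}
S(\mathbf d_{ij})&=S(\mathbf b_i)-w_1(y_i-y_j)\le q_\xi-\gamma,\\
S(\mathbf d_{ij}')&=S(\mathbf b_j)+w_1(y_i-y_j)-w_M(u_j-v_i)\le q_\xi-\gamma .
\end{aligned}
$$

Surround each vector by a closed cube of side $\epsilon$. Take $\epsilon$ so small that every cube lies in $\mathcal W_{M+1}$ and $S$ varies by at most $\gamma/2$ on it. Let $\mathcal K$ be the union of the cubes. Since $w_{nk}\to w_k$, the test $\psi^*$ rejects on the cubes around the $\mathbf b_i$ and accepts on the others.

*Step 2: an LSS test must disagree with $\psi^*$.* Apply Lemma 4.3 with $r=M+1$, and condition on $\mathcal G_n$ on the event $\mathcal A_n$. As a function of $\mathbf x=(a_1,\dots,a_{M+1})$, the LSS test accepts exactly when
$$
\Phi_l(\mathbf x):=\sum_{k\le M+1}f_l(b+\varsigma_nx_k)\le t_l'\qquad\text{for all }l,
$$
where the $t_l'$ are $\mathcal G_n$-measurable. Call $\mathbf x\in\mathcal K$ *wrong* if this decision differs from that of $\psi^*$.

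Let $\tilde{\mathbf b}_i$ be independent and uniform on the cubes around the $\mathbf b_i$. Form $\tilde{\mathbf d}_{ij}$ and $\tilde{\mathbf d}_{ij}'$ from $\tilde{\mathbf b}_i$ and $\tilde{\mathbf b}_j$ by the rearrangement of Step 1, taking their middle blocks from $\tilde{\mathbf b}_i$ and $\tilde{\mathbf b}_j$ respectively. Each of these vectors is uniform on its own cube. For every $l$,
$$
\Phi_l(\tilde{\mathbf d}_{ij})+\Phi_l(\tilde{\mathbf d}_{ij}')=\Phi_l(\tilde{\mathbf b}_i)+\Phi_l(\tilde{\mathbf b}_j). \tag{6}
$$

Suppose that no $\tilde{\mathbf b}_i$ is wrong. Then each of these $m+1$ vectors violates one of the $m$ constraints, so two of them, with indices $i<j$, violate the same constraint. By (6), either $\tilde{\mathbf d}_{ij}$ or $\tilde{\mathbf d}_{ij}'$ violates it too, and is wrong.

Thus at least one of the $(m+1)^2$ random vectors is always wrong. One of them is then wrong with probability at least $(m+1)^{-2}$, so the wrong points have Lebesgue measure at least $\epsilon^{M+1}/(m+1)^2$. Lemma 4.3 yields
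$$
\mathbb P_0(\psi\ne\psi^*)\ge\frac{\kappa^2\epsilon^{M+1}}{(m+1)^2}.
$$
This bound does not depend on the $f_l$ or the $t_l$, and Theorem 3.2(c) completes the proof. ∎

### 4.7. Proof of Theorem 3.5

The function $f=f_T$ is increasing and concave, with $f(0)=0$ and $f(A)\ge1/2$. We may take $\mathbf V=\mathbf I_p$. Let $\boldsymbol\Sigma'$ have the spikes $\alpha_k'=\min(\alpha_k,A)$. A pointwise comparison of the Gaussian densities gives
$$
\beta_n(\psi_T)\ge\prod_{k\le M}(\alpha_k'/\alpha_k)^{n/2}\;\mathbb P_{\boldsymbol\Sigma'}(T\le t_n). \tag{7}
$$

Let $\mathbb Q$ be the law of the data with covariance $(1-s)\boldsymbol\Sigma'$, where $s\in(0,1/2)$ is chosen below. If $\mathbf r_k^\top$ is the $k$th row of $\mathbf X$, then under $\mathbb Q$ we can write
$$
T=\operatorname{tr}f\Big(\frac{1-s}{n}\Big[\mathbf X^\top\mathbf X+\sum_{k\le M}(\alpha_k'-1)\mathbf r_k\mathbf r_k^\top\Big]\Big).
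$$

Adding a positive semidefinite rank-one matrix of trace $t$ to a positive semidefinite matrix raises $\operatorname{tr}f$ by at most $f(t)$. Indeed, by interlacing, the eigenvalues move across nonoverlapping intervals of total length $t$, and $f'$ is nonincreasing.

Let $\lambda_j^0$ be the eigenvalues of $\mathbf X\mathbf X^\top/n$. With probability tending to one, $\|\mathbf r_k\|^2\le2n$ for $k\le M$ and $\sum_j\lambda_j^0f'(\lambda_j^0)\ge\kappa n$. On that event, concavity gives
$$
T\le\sum_jf\big((1-s)\lambda_j^0\big)+Mf(2A)\le\sum_jf(\lambda_j^0)-s\kappa n+2Mf(A).
$$
Choose $s=2Mf(A)/(\kappa n)$, which tends to zero. Then $\mathbb Q(T\le t_n)\ge\mathbb P_0(T\le t_n)-o(1)$, and this is bounded away from zero.

The Kullback–Leibler divergence is
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{\boldsymbol\Sigma'})=\frac{np}2\{-s-\log(1-s)\}\le Cf(A)^2.
$$
For any event $E$ and any law $\mathbb P$, we have $\mathbb Q(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Hence $-\log\mathbb P_{\boldsymbol\Sigma'}(T\le t_n)\le Cf(A)^2$, and (7) proves (2).

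Theorem 3.3 gives $\log\beta_n(\psi_R)=-\mathcal E_n+O(n^{1/3})$. Since $f(A)\le A$, the two bounds in (3) follow from (1) and (2), with $A=n^{1/4}$ and $A=\sqrt n$ respectively. ∎

## 5. Some derivations and calculations

### Proof of Lemma 4.2

As in [7], we compare a spherical integral with Gaussian integrals.

*Step 1: an integral over matrices.* Put $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ and $\boldsymbol\Theta=\mathrm{diag}(\theta_1,\dots,\theta_M)$. Let $\mathbf H$ be a uniformly distributed $p\times M$ matrix with orthonormal columns. For an $M\times M$ matrix $\mathbf Q\ge0$, define
$$
\mathcal I(\mathbf Q)=\mathbb E_{\mathbf H}\exp\Big\{\frac n2\operatorname{tr}(\mathbf Q\mathbf H^\top\boldsymbol\Lambda\mathbf H)\Big\}.
$$
This function is nondecreasing in $\mathbf Q$, and $L_n=\prod_k\alpha_k^{-n/2}\,\mathcal I(\boldsymbol\Theta)$.

Write a $p\times M$ matrix as $\mathbf G=\mathbf H\mathbf Q^{1/2}$. The polar integration formula underlying the Wishart density [11, Chapters 2 and 3] states that, for a Borel set $\mathcal Q$ of positive definite matrices,
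$$
\int_{\mathbf G^\top\mathbf G\in\mathcal Q}e^{\frac n2\operatorname{tr}\mathbf G^\top\boldsymbol\Lambda\mathbf G}\,d\mathbf G=\frac{\pi^{pM/2}}{\Gamma_M(p/2)}\int_{\mathcal Q}\mathcal I(\mathbf Q)(\det\mathbf Q)^{(p-M-1)/2}\,d\mathbf Q .
$$
Here $\Gamma_M$ is the multivariate gamma function.

Apply this to $\{\mathbf Q\le\boldsymbol\Theta\}$ and to $\{\boldsymbol\Theta\le\mathbf Q\le(1+1/n)\boldsymbol\Theta\}$, and substitute $\mathbf Q=\boldsymbol\Theta^{1/2}\mathbf Q'\boldsymbol\Theta^{1/2}$. The integral of $(\det\mathbf Q')^{(p-M-1)/2}$ is at most $C$ over the first set and at least $n^{-C}$ over the second. With $\mathcal V=\pi^{pM/2}(\det\boldsymbol\Theta)^{p/2}/\Gamma_M(p/2)$, monotonicity gives
$$
\frac1{C\mathcal V}\int_{\mathbf G^\top\mathbf G\le\boldsymbol\Theta}e^{\frac n2\operatorname{tr}\mathbf G^\top\boldsymbol\Lambda\mathbf G}d\mathbf G\ \le\ \mathcal I(\boldsymbol\Theta)\ \le\ \frac{n^C}{\mathcal V}\int_{\mathbf G^\top\mathbf G\le(1+1/n)\boldsymbol\Theta}e^{\frac n2\operatorname{tr}\mathbf G^\top\boldsymbol\Lambda\mathbf G}d\mathbf G. \tag{8}
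$$

Let $\mathbf G_1$ consist of the first $M$ rows of $\mathbf G$, and let $\mathbf y_j^\top$, $j>M$, be the remaining rows. Put $\mathbf Q_2=\sum_{j>M}\mathbf y_j\mathbf y_j^\top$ and $\boldsymbol\Lambda_1=\mathrm{diag}(\lambda_1,\dots,\lambda_M)$.

*Step 2: the constants.* Define
$$
N=\mathcal V^{-1}(2\pi/n)^{(p-M)M/2}\prod_k\alpha_k^{-n/2},\qquad h=\theta_*b-\log\alpha_*+c_n\log\frac{c_n}{e\theta_*}.
$$
Since $\theta_*=\sqrt{c_n}/\alpha_*$, we have
$$
2h=b-1-c_n+c_n\log c_n-(1-c_n)\log b,\qquad 1-2\theta_*=\frac{1-c_n}b. \tag{9}
$$
Stirling's formula gives $N=n^{O(1)}\prod_k\alpha_k^{-n/2}\{c_n/(e\theta_k)\}^{p/2}$. By the definition of $J_n$, this is equivalent to
$$
N\exp\Big(\frac n2\sum_k\theta_k\lambda_k\Big)=n^{O(1)}\,e^{-\mathcal E_n+\tau_nS_n}\prod_{k\le M}\exp\Big(\frac n2\{h+\theta_*(\lambda_k-b)\}\Big). \tag{10}
$$
The factor $n^{O(1)}$ is deterministic and does not depend on the spikes.

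*Step 3: a pointwise upper bound.* Use the polar decomposition $\mathbf G_1=\mathbf O(\mathbf G_1^\top\mathbf G_1)^{1/2}$, and put $\mathbf Z=\mathbf O^\top\boldsymbol\Lambda_1\mathbf O$. This matrix depends only on $\mathbf G_1$ and has eigenvalues $\lambda_1,\dots,\lambda_M$. Since $\mathbf G_1^\top\mathbf G_1=\mathbf G^\top\mathbf G-\mathbf Q_2$,
$$
\operatorname{tr}\mathbf G^\top\boldsymbol\Lambda\mathbf G=\operatorname{tr}(\mathbf Z\mathbf G^\top\mathbf G)-\sum_{j>M}\mathbf y_j^\top(\mathbf Z-\lambda_j\mathbf I_M)\mathbf y_j .
$$
On the domain of the right-hand integral in (8), von Neumann's trace inequality bounds the first term by $(1+1/n)\sum_k\theta_k\lambda_k$.

Now integrate each $\mathbf y_j$ over all of $\mathbb R^M$, and then integrate $\mathbf G_1$ over the bounded set $\{\mathbf G_1^\top\mathbf G_1\le2\mathbf I_M\}$. The eigenvalues are almost surely distinct, so (10) gives
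$$
L_n\le n^Ce^{-\mathcal E_n+\tau_nS_n}\prod_{k\le M}\Big[\exp\Big(\frac n2\{h+\theta_*(\lambda_k-b)\}+\frac{\lambda_k}2\Big)\prod_{j>M}(\lambda_k-\lambda_j)^{-1/2}\Big]. \tag{11}
$$

*Step 4: proof of (a).* By [11, Corollary 3.2.19], the null density of the ordered eigenvalues is
$$
K(n,p)^{-1}\prod_{i<j}(\lambda_i-\lambda_j)\prod_j\lambda_j^{(n-p-1)/2}e^{-n\lambda_j/2}.
$$
Here
$$
K(\nu,d)=(2/n)^{\nu d/2}\pi^{-d/2}\prod_{i=0}^{d-1}\Gamma\Big(\frac{d-i}2\Big)\Gamma\Big(\frac{\nu-i}2\Big)
$$
is the normalizing constant for $d$ eigenvalues with weight $\lambda^{(\nu-d-1)/2}e^{-n\lambda/2}$. As in [3], we split off the top eigenvalues and compare normalizing constants. Stirling's formula gives
$$
\frac{K(n-M,p-M)}{K(n,p)}=n^{O(1)}\exp\Big\{\frac{nM}2(1+c_n-c_n\log c_n)\Big\}. \tag{12}
$$

Put $\varepsilon_k=w_{nk}-w_k'$ and $\tilde L=L_n\exp(\mathcal E_n-\tau_n\sum_kw_k'a_k)$. When (11) is squared, its factors $(\lambda_k-\lambda_j)^{-1}$ cancel every factor of the null density that links a top eigenvalue to one of the others.

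After this cancellation, drop the constraint $\lambda_M>\lambda_{M+1}$ and use $\prod_{k<l\le M}|\lambda_k-\lambda_l|\le\prod_{k\le M}e^{(M-1)\lambda_k}$. This gives
$$
\mathbb E_0\tilde L^2\le n^C\,\frac{K(n-M,p-M)}{K(n,p)}\prod_{k\le M}\int_0^\infty x^{(n-p-1)/2}\exp\Big\{-\frac{nx}2+Mx+nh+n(\theta_*+\varepsilon_k)(x-b)\Big\}dx .
$$
By (9), $1-2\theta_*-2\varepsilon_k$ is bounded away from zero when $\varepsilon_0$ is small. The $k$th gamma integral then equals
$$
n^{O(1)}\exp\Big[\frac n2\Big\{2h-2(\theta_*+\varepsilon_k)b-(1-c_n)+(1-c_n)\log\frac{1-c_n}{1-2\theta_*-2\varepsilon_k}\Big\}\Big].
$$
By (9) again, the terms linear in $\varepsilon_k$ cancel, and the expression in braces is
$$
2h-b+(1-c_n)\log b+O(\varepsilon^2)=-(1+c_n-c_n\log c_n)+O(\varepsilon^2).
$$
Together with (12), this yields $\mathbb E_0\tilde L^2\le n^Ce^{Cn\varepsilon^2}$. The Cauchy–Schwarz inequality proves (a).

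*Step 5: two spectral estimates.* For $0<\theta\le\theta_*$ put $z(\theta)=c_n/\theta+1/(1-\theta)$. This function decreases from $\infty$ to $b$. The Marchenko–Pastur equation gives the first of the identities
$$
c_n\int\frac{dF^{c_n}(x)}{z(\theta)-x}=\theta,\qquad c_n\int\log\{z(\theta)-x\}\,dF^{c_n}(x)=\theta z(\theta)+\log(1-\theta)+c_n\log\frac{c_n}{e\theta}.
$$
For the second, both sides have derivative $\theta z'(\theta)$, and their difference tends to zero as $\theta\downarrow0$. At $\theta=\theta_*$ the second expression equals $h$. We also have $z(\theta)-b=(\alpha-\alpha_*)^2/(\alpha-1)$, where $\alpha=1/(1-\theta)$.

Let $\eta=n^{-3/5}$ and $z=b+\eta$. These identities and the concavity of the logarithm give
$$
c_n\int\frac{dF^{c_n}(x)}{z-x}=\theta_*+O(\sqrt\eta),\qquad c_n\int\log(z-x)\,dF^{c_n}(x)\le h+\theta_*\eta .
$$
By Lemma 4.1, the event
$$
\Omega_n=\Big\{\max_{k\le M}|\lambda_k-b|\le\eta/2,\ \ \sup_x|F^{\mathbf B}(x)-F^{c_n}(x)|\le n^{-9/10}\Big\}
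$$
has null probability tending to one. On $[0,b+\eta/2]$, the functions $(z-x)^{-1}$ and $\log(z-x)$ have total variation $O(1/\eta)$ and $O(\log n)$. Integration by parts therefore shows that, on $\Omega_n$,
$$
s:=\frac1n\sum_{j>M}\frac1{z-\lambda_j}=\theta_*+O(n^{-3/10}),\qquad\sum_{j>M}\log(z-\lambda_j)\le n(h+\theta_*\eta)+Cn^{1/5}. \tag{13}
$$

*Step 6: proof of (b).* Work on $\Omega_n$. In the left-hand integral of (8), restrict the $\mathbf y_j$ to the set $\mathbf Q_2\le\boldsymbol\Theta-\mathbf I_M/n$. Given these vectors, restrict $\mathbf G_1$ to the Frobenius ball of radius $n^{-2}$ around $(\boldsymbol\Theta-\mathbf Q_2-\mathbf I_M/n)^{1/2}$. This ball has volume at least $n^{-C}$. On it we have $\mathbf G^\top\mathbf G\le\boldsymbol\Theta$ and
$$
\operatorname{tr}\mathbf G^\top\boldsymbol\Lambda\mathbf G\ge\sum_k\theta_k\lambda_k+\sum_k(z-\lambda_k)[\mathbf Q_2]_{kk}-\sum_{j>M}(z-\lambda_j)\|\mathbf y_j\|^2-\frac Cn .
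$$
Consequently,
$$
L_n\ge n^{-C}Ne^{\frac n2\sum_k\theta_k\lambda_k}\prod_{j>M}(z-\lambda_j)^{-M/2}\ \mathbb E_{\mathbf y}\Big[e^{\frac n2\sum_k(z-\lambda_k)[\mathbf Q_2]_{kk}}\mathbf 1\{\mathbf Q_2\le\boldsymbol\Theta-\mathbf I_M/n\}\Big], \tag{14}
$$
where, under $\mathbb E_{\mathbf y}$, the $\mathbf y_j$ are independent $N\big(0,\mathbf I_M/\{n(z-\lambda_j)\}\big)$ vectors.

We have $\mathbb E_{\mathbf y}\mathbf Q_2=s\mathbf I_M$ and
$$
\mathbb E_{\mathbf y}\|\mathbf Q_2-s\mathbf I_M\|_F^2=\frac{M(M+1)}{n^2}\sum_{j>M}(z-\lambda_j)^{-2}\le\frac{Cs}{n\eta}\le Cn^{-2/5}.
$$
By Chebyshev's inequality and (13), $\|\mathbf Q_2-\theta_*\mathbf I_M\|\le Cn^{-1/5}$ with probability at least $1/2$. On that event the indicator in (14) equals one, because $w_M>0$. Since $0<z-\lambda_k\le2\eta$, the expectation in (14) is at least
$$
\frac12\exp\Big\{\frac{n\theta_*}2\sum_k(z-\lambda_k)-Cn^{1/5}\Big\}.
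$$
Insert this bound, (10) and (13) into (14). For each $k$, the coefficient of $n/2$ that remains is
$$
\{h+\theta_*(\lambda_k-b)\}-\{h+\theta_*\eta\}+\theta_*(z-\lambda_k)=0 .
$$
Hence $\log L_n\ge-\mathcal E_n+\tau_nS_n-Cn^{1/5}$ on $\Omega_n$. ∎

### Proof of Lemma 4.3

*Step 1: the event.* Choose $\ell$ with $\mathcal K\subset[-\ell,\ell]^r$, and let $\pi_0=\mathbb P(\chi_1<-\ell-1)>0$. By Lemma 4.1(a), there are $\ell'>\ell+1$ and $d\in(0,1)$ such that
$$
\mathcal H=\{a_{r+1}>-\ell',\ \ a_1<\ell',\ \ a_i-a_{i+1}>d\text{ for }i\le r\}
$$
has null probability at least $1-\pi_0/8$. Define
$$
\mathcal A_n=\{a_{r+1}\le-\ell-1\}\cap\{\mathbb P_0(\mathcal H\mid\mathcal G_n)\ge1/2\}.
$$
The first event has probability at least $3\pi_0/4$. By Markov's inequality, the second fails with probability at most $\pi_0/4$. Thus $\mathbb P_0(\mathcal A_n)\ge\pi_0/2$.

From now on we work on $\mathcal A_n$, and constants depend only on $r$, $\ell'$ and $d$.

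*Step 2: the conditional density.* Put $u=a_{r+1}\in(-\ell',-\ell-1]$. On $\{x_1>\dots>x_r>u\}$, the conditional density is
$$
\mathcal Z^{-1}\prod_{i<j\le r}(x_i-x_j)\prod_{i\le r}e^{g(x_i)},
$$
where $\mathcal Z$ is a normalizing constant and
$$
g(x)=-\tau_nx+\frac{n-p-1}2\log\Big(x+\frac b{\varsigma_n}\Big)+\sum_{j>r}\log(x-a_j).
$$
Every logarithm has a nonnegative coefficient and a singularity at or below $u$. So $g$ is concave on $(u,\infty)$, tends to $-\infty$ at $u$, and satisfies
$$
|g''(y)|\le|g''(x)|\le\Big(\frac{y-u}{x-u}\Big)^2|g''(y)|\qquad(u<x\le y). \tag{15}
$$

*Step 3: $g$ is not sharply peaked.* Let $g^*$ be the maximum of $g$ on $(u,\ell']$, attained at $x^*$. Let $x^\circ$ maximize $g$ over $\{x\in(u,\ell']:|x-x^*|\ge d/2\}$, and put $\Delta=g^*-g(x^\circ)\ge0$. On $\mathcal H$, at least one of $a_1,a_2$ lies in this set, so the set is nonempty. Since $\mathcal H$ has conditional probability at least $1/2$,
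$$
\mathcal Z\le Ce^{rg^*-\Delta}. \tag{16}
$$

By concavity, $g\ge g^*-1$ on the interval of length $d/\{2(1+\Delta)\}$ that starts at $x^*$ and points towards $x^\circ$. Placing all $r$ points in this interval gives
$$
\mathcal Z\ge C^{-1}(1+\Delta)^{-r(r+1)/2}e^{rg^*}.
$$
Comparing this with (16) shows that $\Delta\le C$.

*Step 4: $g$ is nearly maximal on $[-\ell,\ell]$.* Put $\epsilon=d/4$. By Step 3 and concavity, there is an interval $[y-\epsilon,y+\epsilon]\subset(u,\ell']$ on which $g^*-C\le g\le g^*$. Concavity gives $|g'(y)|\le C$, and the first inequality in (15) gives
$$
\epsilon^2|g''(y+\epsilon)|\le2g(y)-g(y-\epsilon)-g(y+\epsilon)\le C .
$$
By (15), $|g''|\le C$ on all of $[u+\epsilon,\infty)$. This half-line contains both $y$ and $[-\ell,\ell]$. Taylor's formula at $y$ therefore gives $g\ge g^*-C$ on $[-\ell,\ell]$.

The Vandermonde product is bounded below on $\mathcal K$, and $\mathcal Z\le Ce^{rg^*}$ by (16). Hence the conditional density is bounded below on $\mathcal K$ by a constant that depends only on $r$ and $\mathcal K$. ∎
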